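# LOWER BOUNDS FOR REWEIGHTED AND COMPRESSED VARIABLE KERNEL ESTIMATORS

Claude

*Autonomous unpublished manuscript*

JANUARY 2027

Key words and phrases: empirical process, variable kernel estimators, coresets, relative approximations, Riesz products, lower bounds.

AMS subject classification: Primary 60F15; Secondary 62G07, 11K38

## ABSTRACT

Pollard obtained the rate $(\log n/nh)^{1/2}$ for kernel density estimators, uniformly over ellipsoidal windows of volume $h$ and arbitrary shape. This paper gives lower bounds of the same order for modified samples. Suppose that $d\ge2$, the density is bounded, and $n^{-1}\log n\le h\le n^{-(1+\gamma)/d}$ for a fixed $\gamma>0$. Then, with high probability, no reweighting of the observations improves the rate, even if the weights depend on the true density. Nor can the estimator be reproduced to a smaller order of error from $(1-\eta)n$ weighted points, wherever they are placed. Both results allow any bounded, integrable kernel of integral one, and signed weights of bounded total variation. The exponent $1/d$ is sharp. A consequence is a tight lower bound for relative approximations with respect to ellipsoids, in the corresponding range of parameters.

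## SECTION 1: Introduction

Let $P_n$ be the empirical measure of independent observations $\xi_1,\ldots,\xi_n$ from a distribution $P$ on $\mathbb R^d$. The random error of a kernel density estimator has the form $(P_nf-Pf)/h$, where $f$ is a copy of the kernel, rescaled to a window of volume $h$. Pollard (1982) bounded such ratios uniformly over classes of functions with polynomially bounded capacity. In his Example 7 the window may be an ellipsoid of any shape and orientation, and the rate is governed by

$$r_n=(\log n/nh)^{1/2}.$$

Could some other discrete measure do better than $P_n$? For round windows it could. With uniform data, a reweighted subsample gains a power of $n$ as soon as $nh$ grows like a power of $n$. One might expect the same for ellipsoids, which involve only finitely many more parameters.

I shall show that, for $d\ge2$ and $h$ polynomially smaller than $n^{-1/d}$, freedom of shape removes the whole gain. Neither the power of $n$ nor the logarithm in $r_n$ can be reduced by reweighting. Reducing the number of points by one percent, even with the remaining points moved and reweighted, changes the estimator by as much as the order of its own sampling error.

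## SECTION 2: Statement of the results

Throughout, $d\ge2$ and $P$ has a bounded density. The kernel $K$ is a bounded, integrable Borel function on $\mathbb R^d$ with $\int K=1$. Write $|\nu|$ for the total variation of a finite signed measure $\nu$.

**1 Definition:** Let $\mathcal F(h)$ consist of the functions $y\mapsto K(A(y-x))$, with $x\in\mathbb R^d$ and $A$ a matrix for which $|\det A|=1/h$. Put

$$\|\nu\|=\sup_{\mathcal F(h)}|\nu f|/h .$$

Pollard's estimators correspond to $K(z)=\rho(|z|^2)$ with $\rho$ non-negative, decreasing and left-continuous. For these kernels his Theorem 2 and Lemma 13 give $\|P_n-P\|=o(\alpha_n)$ almost surely, for each decreasing sequence with $r_n=o(\alpha_n)$.

The lower bounds hold in the range

$$\tag{2} nh\ge\log n\qquad\text{and}\qquad nh^d\le n^{-\gamma},$$

where $\gamma>0$ is fixed.

**3 Theorem:** For each $B<\infty$ there exist $c>0$ and $n_0$, depending only on $P,K,\gamma,B$, with the following property. If $n\ge n_0$ and (2) holds then, with probability at least $1-n^{-2}$,

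$$\|Q-P\|\ge c\,r_n$$

for every signed measure $Q$ supported by $\{\xi_1,\ldots,\xi_n\}$ with $|Q|\le B$.

**4 Theorem:** For each $B<\infty$ and $0<\eta<1$ there exist $c>0$ and $n_0$, depending only on $P,K,\gamma,B,\eta$, with the following property. If $n\ge n_0$ and (2) holds, then each of these assertions has probability at least $1-n^{-2}$.

(i) Every signed measure $Q$ supported by at most $(1-\eta)n$ points of $\mathbb R^d$, with $|Q|\le B$, satisfies
$$\|Q-P_n\|\ge c\,r_n.$$

(ii) Every member $\Gamma$ of a given non-random list of at most $(nh^d)^{-(1-\eta)n}$ real functions on $\mathcal F(h)$ satisfies
$$\sup_{\mathcal F(h)}|\Gamma(f)-P_nf|/h\ge c\,r_n.$$

Both theorems are proved in Section 4. By the Borel-Cantelli lemma, their conclusions hold eventually, almost surely, along any sequence $h=h_n$ satisfying (2). Part (ii) says that storing the estimator to accuracy $cr_n$ takes more than $(1-\eta)n\log_2(1/nh^d)$ bits. For a sample from a cube, this is nearly the cost of recording every observation to precision $h$.

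The bounds should be contrasted with the theory for a fixed kernel, where small summaries exist (Phillips and Tai 2020; Turner, Liu and Rigollet 2021). Bilyk and Steinerberger (2025) and Smirnov and Vershynin (2026) have shown, for other classes, that small changes to a random sample can greatly reduce its discrepancy. Closer in spirit is a theorem of Lei, described by Wengiel (2026): a sharp lower bound for the combinatorial discrepancy of a uniform sample, with respect to boxes, survives the deletion of a small fraction of the points.

**5 Example:** The theorems need both the freedom of shape and the exponent $d$ in (2). Let $P$ be uniform on the unit cube, let $K(z)=\rho(|z|^2)$ be one of Pollard's kernels, and let $0<\gamma\le1$. Suppose that either

(a) $nh^d\ge n^\gamma$, or

(b) $nh\ge n^\gamma$, and the supremum in Definition 1 is restricted to $A=h^{-1/d}I$.

Put $\beta=\gamma/8d$. With probability tending to one there are probability measures $Q$ and $Q^*$, each supported by at most $n^{1-\beta}$ of the observations, for which $\|Q-P\|$ and $\|Q^*-P_n\|$ are at most $n^{-\beta}r_n$.

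To construct them, divide the cube into $N=\lfloor n^{(1-\beta)/d}\rfloor^d$ equal subcubes. With probability tending to one, each holds between $1$ and $2n/N$ observations. Let $Q$ give mass $1/N$ to the first term of $\xi_1,\xi_2,\ldots$ that falls in each subcube. Let $Q^*$ give the $P_n$ mass of each subcube to one of its observations, chosen at random. Each measure has independent atoms. The mean of $Q$ is $P$, and the conditional mean of $Q^*$ is $P_n$.

Consider any class of ellipsoids $E$ whose boundaries meet at most $S$ subcubes. Take an independent copy $Q'$ of $Q$, and condition on the unordered pair of atoms in each subcube. Then $QE-Q'E$ is a sum of at most $S$ terms with independent signs. Ellipsoids pick out only polynomially many subsets of the atoms, so the inequalities of Hoeffding and Jensen give

$$\mathbb E\sup_E|QE-PE|\le CN^{-1}(S\log n)^{1/2}.$$

The same argument applies conditionally to $Q^*-P_n$.

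Each $f$ is the integral over $0<u<\rho(0)$ of the indicators of the ellipsoids $\{f>u\}$. These have volumes $hm(u)$, with $\int m(u)\,du=1$. In case (a) convexity allows $S=Cn^{1-1/d}$. In case (b) the ellipsoids are balls, and $S=C(nh)^{1-1/d}(1+m(u))$ will do. Integration over $u$ bounds the expected errors in the two cases by

$$Cn^\beta r_n(nh^d)^{-1/2d}\qquad\text{and}\qquad Cn^\beta r_n(nh)^{-1/2d}.$$

Each is at most $Cn^{-3\beta}r_n$. Now apply Markov's inequality. This use of stratified sampling is classical (Beck and Chen 1987). □

**6 Example:** Call a probability measure $Q$ a relative $(h,\varepsilon)$-approximation to a probability measure $P^*$ if

$$|QE-P^*E|\le\varepsilon\max(P^*E,h)\qquad\text{for every ellipsoid }E.$$

For $h,\varepsilon\le\frac12$, the empirical measure of $C\varepsilon^{-2}h^{-1}\log(1/h)$ or more observations from $P^*$ has this property with probability at least $\frac12$, where $C$ depends only on $d$. (See Li, Long and Srinivasan 2001, or Theorem 2.11 of Har-Peled and Sharir 2011.)

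That size cannot be improved by any choice of points and weights. *For each $d\ge2$ and $\gamma>0$ there is a $c>0$ such that, whenever*

$$h\le c\qquad\text{and}\qquad h^{(d-1)/2-\gamma}\le\varepsilon\le c,$$

*the uniform distribution on some finite subset of $\mathbb R^d$ has no relative $(h,\varepsilon)$-approximation supported by fewer than $c\,\varepsilon^{-2}h^{-1}\log(1/h)$ points.*

Take $P$ uniform on the unit cube and $K$ the indicator of a ball of volume one. For a small constant $a$, set $n=\lceil a\varepsilon^{-2}h^{-1}\log(1/h)\rceil$. If $\varepsilon^2\le a/d$ and $h$ is small, then $h^{-1}\le n\le h^{\gamma-d}$. Consequently (2) holds with $\gamma/d$ in place of $\gamma$, and $r_n^2\ge\varepsilon^2/2a$.

Apply the upper bound just quoted with accuracy $\frac12$, at a level equal to a large multiple of $h$. With probability at least $\frac12$, every ellipsoid of volume $h$ has $P_nE\le Ch$, where $C$ depends only on $d$. Choose a sample with this property that also satisfies Theorem 4(i) for $\eta=\frac12$ and $B=1$. A relative approximation $Q$ to its $P_n$ has

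$$\|Q-P_n\|\le C\varepsilon\le C(2a)^{1/2}r_n.$$

If $a$ is small enough, $Q$ must have more than $n/2$ atoms. □

For halfplanes, Har-Peled and Sharir reduced the factor $\varepsilon^{-2}$ to $\varepsilon^{-4/3}$, apart from logarithms. Example 6 rules out such a reduction for ellipses in its range. The closest earlier lower bounds concern nets. Pach and Tardos (2013) showed that geometric classes can require nets of size $h^{-1}\log(1/h)$, and Hoshen and Samotij (2026) proved this for lines in the plane, hence for ellipses. Those bounds apply to subsets of the given set and carry no factor $\varepsilon^{-2}$. I know of no earlier bound for a planar geometric class that contains both factors.

## SECTION 3: Results on ridge functions

Without loss of generality $\gamma\le1/d$. For Theorem 3 take $\eta=\frac12$. Define

$$J=\lceil10/\gamma\rceil,\qquad\delta=\eta\gamma/4d,\qquad\ell=hn^\delta.$$

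By (2), $n\ell^d\le n^{-\gamma/2}$. From now on $n$ is large, and $C$ denotes a constant depending at most on $P,K,\gamma,B,\eta$. All estimates are uniform in $h$ subject to (2). Call a quantity *negligible* if it is $O(n^{-m})$ for every $m$.

The first task is to exchange $K$ for a more convenient kernel. Write $\hat g(s)=\int g(y)e^{-is\cdot y}dy$. Choose $0<s_0\le1$ so that $\hat K$ has no zero in $[-s_0,s_0]^d$. Fix two real Schwartz functions on the line:

- a strictly positive probability density $\chi$, with $\hat\chi$ supported in $[-s_0,s_0]$;
- an even function $\psi$ with $0\le\hat\psi\le1$, such that $\hat\psi=1$ on $\{s_0/4J\le|s|\le s_0/2\}$ and $\hat\psi=0$ outside $\{s_0/8J\le|s|\le s_0\}$.

(To obtain $\chi$, square a real Schwartz function with small spectrum, convolve with a gaussian density, and normalize.) Both functions are bounded by one in absolute value.

Write points of $\mathbb R^d$ as $y=(y_1,y')$, and interpret $\chi$ of a vector as the product over its coordinates. For $t=(b,v)$ in $\mathbb R\times\mathbb R^{d-1}$ define

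$$\varphi_t(y)=\psi\big((y_1+v\cdot y'-b)/h\big)\,\chi(y').$$

These are localized versions of the ridgelets of Candès (1999).

Wiener's lemma states that if $K$ is integrable and $\hat K$ has no zero on a compact set, then $1/\hat K$ agrees on that set with the transform of an integrable function (Reiter and Stegeman 2000, Chapter 1). It follows that

$$\psi(z_1)\chi(z')=\int K(z-u)L(u)\,du$$

for some integrable $L$. The identity holds everywhere because both sides are continuous. The linear map $y\mapsto((y_1+v\cdot y')/h,\,y')$ has determinant $1/h$, so each $\varphi_t$ is a signed mixture of members of $\mathcal F(h)$. Therefore

$$\tag{7}\sup_t|\nu\varphi_t|\le Ch\|\nu\|.$$

Let $\mu$ be the probability measure with density $\chi(b)\chi(v)$. Write $|\cdot|_1$, $|\cdot|_2$ and $\langle\cdot,\cdot\rangle$ for the norms and inner product of $L^1(\mu)$ and $L^2(\mu)$. The symbols $\varphi(y)$ and $\nu\varphi$ denote functions of $t$. Put

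$$k(x,y)=\langle\varphi(x),\varphi(y)\rangle,\qquad
\kappa(y)=\chi(y')^2\Big(\int\psi^2\Big)\int\chi(y_1+v\cdot y')\chi(v)\,dv.$$

**8 Lemma:** There is a constant $C_0\ge1$ for which the following hold.

(i) $|\varphi_t(y)|\le1$, $\;P|\varphi_t|\le C_0h$, and $|\varphi(y)|_1\le C_0h(1+|y|)^{-d-1}$.

(ii) For $0<\tau<1$, there is a partition of $\mathbb R^d$ into at most $(C/\tau^2h)^d$ cells, with $|\varphi(x)-\varphi(y)|_1\le\tau h$ whenever $x$ and $y$ share a cell.

(iii) $k(y,y)/h\to\kappa(y)$ uniformly. The function $\kappa$ is strictly positive, bounded, integrable and uniformly continuous.

**Proof:** The first two bounds in (i) are immediate. For $j=1,2$, a change of variable gives

$$\mu|\varphi(y)|^j=h\chi(y')^j\iint|\psi(u)|^j\chi(y_1+v\cdot y'-hu)\chi(v)\,du\,dv.$$

The third bound follows from the rapid decay of $\psi$ and $\chi$, because

$$1+|y_1|\le(1+|y_1+v\cdot y'-hu|)(1+|v|)(1+|y'|)(1+|u|).$$

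The case $j=2$ and the Lipschitz property of $\chi$ give the convergence in (iii). The limit $\kappa$ is continuous, positive and at most $C_0(1+|y|)^{-d-1}$, which proves the rest of (iii).

The same change of variable bounds the $\mu$ integral of $|\nabla_y\varphi_t(y)|$ by a constant. Thus $|\varphi(x)-\varphi(y)|_1\le C|x-y|$. For (ii), divide a cube of side $C/\tau$ about the origin into cubes of side at most $\tau h/C$. By (i), its complement can serve as a single cell. □

The next lemma is a form of the smoothing property of the Radon transform. It is the source of the exponent $d$ in (2).

**9 Lemma:** For every $G$ in $L^2(\mu)$,

$$\int\langle G,\varphi(y)\rangle^2dy\le Ch^{d+1}|G|_2^2.$$

**Proof:** Put $H(b,v)=G(b,v)\chi(b)\chi(v)$, so that $H$ is integrable and $\int H^2\le|G|_2^2$. The Fourier transform of $\langle G,\varphi(y)\rangle$ in the variable $y_1$ is $h\hat\psi(hs)\hat H(s,-sy')\chi(y')$. Apply Plancherel's identity and substitute $u=-sy'$. The integral in question is then at most

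$$Ch^2\iint\hat\psi(hs)^2|s|^{1-d}|\hat H(s,u)|^2\,du\,ds.$$

The integrand vanishes unless $|s|\ge s_0/(8Jh)$. A second application of Plancherel's identity completes the proof. □

**10 Lemma:** The quantity $k(x,y)$ is negligible, uniformly over $|x-y|\ge\ell$. Consequently $\sup_yP|k(\cdot,y)|=o(h/n)$.

**Proof:** The factor $\chi(y')$ disposes of the case $|y'|>n^{\delta/4}$, so assume the contrary. By Fourier inversion, $k(x,y)$ is a multiple of

$$\iint\hat\psi(s)\hat\psi(u)\,e^{i(sx_1-uy_1)/h}\,\hat\chi\Big(\frac{s-u}h\Big)\hat\chi\Big(\frac{uy'-sx'}h\Big)\,ds\,du.$$

A non-zero integrand requires $|s|\ge s_0/8J$, $\;|s-u|\le h$ and $|sx'-uy'|\le Ch$. Hence $k(x,y)=0$ unless $|x'-y'|\le Chn^{\delta/4}$.

In the remaining case, for $|v|\le n^{\delta/4}$, the arguments of $\psi$ in $\varphi_t(x)$ and $\varphi_t(y)$ differ by at least $n^\delta/2$. One of the two factors is then negligible. So is $\mu\{|v|>n^{\delta/4}\}$.

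For the last assertion use $|k|\le C_0h$, together with the bound $C\ell^d=o(1/n)$ for the $P$ measure of a ball of radius $\ell$. □

Although $\psi$ has integral zero, the ridge functions can detect the total mass of a small group of atoms.

**11 Lemma:** Let $\nu$ be a signed measure on at most $J$ points, all within $2J\ell$ of one another. Then, uniformly in $\nu$,

$$|\nu\kappa|\le Ch^{-1/2}|\nu\varphi|_2+o(1)|\nu|.$$

**Proof:** Call the points $x_j$, and let $z$ be one of them. Fix $v$. Put

$$b_j=x_{j1}+v\cdot x_j',\qquad U(b)=\nu\varphi_{(b,v)},\qquad T(s)=\sum_j\nu\{x_j\}\chi(x_j')e^{-isb_j/h}.$$

Then $\int U^2=(h/2\pi)\int\hat\psi^2|T|^2$.

I use the simplest case of Turán's (1984) power sum method. Expand $\prod_j(X-e^{-isb_j/h})$ as $\sum_lc_lX^l$. Then $|c_0|=1$, $\;\sum|c_l|\le2^J$ and $\sum c_lT(ls)=0$, whence

$$|T(0)|^2\le4^J\sum_{l=1}^J|T(ls)|^2.$$

Integrate over $s_0/4J\le s\le s_0/2J$ to get $\int U^2\ge hT(0)^2/C$.

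Now $T(0)=\chi(z')\nu(\mathbb R^d)+O(\ell|\nu|)$. Also, because $\chi$ is Lipschitz,

$$\int U(b)^2\,|\chi(b)-\chi(z_1+v\cdot z')|\,db\le Ch\ell(1+|v|)|\nu|^2.$$

Integrating over $v$ with density $\chi$ gives

$$|\nu\varphi|_2^2\ge C^{-1}h\,\kappa(z)\,\nu(\mathbb R^d)^2-Ch\ell|\nu|^2.$$

The assertion follows, since $\ell\to0$ and $\kappa$ is bounded and uniformly continuous. □

## SECTION 4: Proofs of Theorems 3 and 4

Both proofs test measures against the random function

$$g(y)=\sum_{i=1}^nk(\xi_i,y)=\langle nP_n\varphi,\varphi(y)\rangle,$$

which has a peak of order $h$ at a typical observation. The Cauchy-Schwarz inequality and (7) would bound $|\nu g|/h$ by a multiple of $(nh)^{1/2}\|\nu\|$. The main work is to improve that bound by a factor $(\log n)^{1/2}$. There are five steps: separation, concentration, tilting, reweighting and counting.

### SEPARATION

Join two observations if they lie within $2\ell$ of each other, and call the connected components *clusters*. An observation is *isolated* if it forms a cluster by itself. Fix a ball $D$ with $PD>1-\eta/16$. With probability $1-O(n^{-4})$:

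(a) no cluster has more than $J$ members;

(b) at most $n^{1-\gamma/4}$ observations fail to be isolated;

(c) at most $\eta n/8$ observations lie outside $D$.

For (a), sum over the trees on $J+1$ observations to bound the probability of failure by $Cn(n\ell^d)^J$.

For (b), note that each observation falls within $2\ell$ of an earlier one with conditional probability at most $Cn^{-\gamma/2}$. The chance that this happens $m$ or more times is at most $(Cn^{1-\gamma/2}/m)^m$. Take $m=\lfloor n^{1-\gamma/4}/J\rfloor$ and use (a).

Assertion (c) follows from Hoeffding's inequality.

### CONCENTRATION

Put $e_i=\varphi(\xi_i)-P\varphi$, $\;M=n^{\gamma/4}$ and $\lambda=100d/\gamma$.

**12 Lemma:** Fix $\beta>0$. For $i\le n$ let $G_i$ be an element of $L^2(\mu)$ determined by $\xi_1,\ldots,\xi_{i-1}$, with $|G_i|_2^2\le C_0M^2h$. For $n$ beyond a threshold not depending on the $G_i$, the following holds with probability at least $1-n^{-20d}$. For every $m\le n$,

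$$\max_{i\le m}\sup_x|\langle G_i,\varphi(x)\rangle|\le\beta h
\qquad\text{implies}\qquad
\Big|\sum_{i\le m}\langle G_i,e_i\rangle\Big|\le\lambda\beta h.$$

**Proof:** Replace $G_i$ by zero whenever $\sup_x|\langle G_i,\varphi(x)\rangle|>\beta h$. The variables $\langle G_i,e_i\rangle/2\beta h$ are then martingale differences bounded by one. By Lemma 9 and the boundedness of the density, their conditional variances sum to at most

$$V=C\beta^{-2}nh^dM^2\le C\beta^{-2}n^{-\gamma/2}.$$

Freedman's (1975) inequality bounds the probability that such a martingale ever reaches the level $a$ by

$$\big(V/(a+V)\big)^{a+V}e^a\le(eV/a)^a.$$

Apply it to both signs with $a=\lambda/2$. The resulting bound is $O(n^{-25d})$. □

### TILTING

**13 Lemma:** For each $\tau>0$ there is a constant $C_\tau$ such that, with probability $1-O(n^{-4})$, every finite signed measure $\nu$ satisfies

$$\tag{14}|\nu g|\le h\big(C_\tau\|\nu\|/r_n+\tau|\nu|\big).$$

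**Proof:** Put $\theta=\theta_0r_n$, where $\theta_0\le1/2\lambda$ is a small constant. By (2), $\theta\le\theta_0$. Define functions of $t$ by

$$w_0=1,\qquad a_i=w_{i-1}1\{w_{i-1}\le M\},\qquad w_i=w_{i-1}+\theta a_ie_i.$$

Thus $w_i$ is the product $\prod_{j\le i}(1+\theta e_j)$, stopped for each $t$ when it first exceeds $M$. Notice that $0\le w_i\le2M$. Set

$$F=(w_n-1)/\theta=\sum_ia_ie_i.$$

I shall prove that, with the required probability,

$$\tag{15}|F|_1\le3/\theta\qquad\text{and}\qquad\sup_y|\langle F,\varphi(y)\rangle-g(y)|\le\tau h.$$

Together with (7), these bounds give (14).

Stopping is rare. With $q=\lceil32/\gamma\rceil$, the binomial expansion gives, for each $t$,

$$\mathbb E(1+\theta e_i(t))^q\le1+2^qC_0\theta^2h.$$

Require $2^qC_0\theta_0^2\le1$. Then the $q$th moment of the unstopped product is at most $n$, and Doob's inequality gives $\mathbb P\{w_n(t)>M\}\le nM^{-q}\le n^{-7}$. Outside an event of probability $n^{-4}$, therefore,

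$$\tag{16}\mu\{w_n>M\}\le n^{-3}.$$

Form a set $\mathcal N$ by taking one point from each cell of Lemma 8(ii), applied with tolerance $n^{-3}$. It has $O(n^{7d})$ members. Now apply Lemma 12 to four families of sequences, indexed by at most two points $x,y$ of $\mathcal N$. Each sequence satisfies $|G_i|_2^2\le C_0M^2h$, and the total probability of failure is $O(n^{-6d})$.

First take $G_i=a_i|\varphi(y)|$ and $\beta=2C_0$. I claim that

$$\langle w_m,|\varphi(y)|\rangle\le2C_0h\qquad\text{for all }m\le n.$$

This is true for $m=0$. If it is true for all indices below $m$, the hypothesis in Lemma 12 holds up to $m$. The left side is then at most $C_0h+2\theta\lambda C_0h\le2C_0h$.

Second, take $G_i=a_i\varphi(x)\varphi(y)$ with the same $\beta$. The claim just proved verifies the hypothesis, so

$$|\langle(w_m-1)\varphi(y),\varphi(x)\rangle|\le2\lambda C_0\theta h\qquad\text{for all }m\le n.$$

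Passing from $x$ in $\mathcal N$ to an arbitrary $x$ costs at most $2Mn^{-3}h$. By (16), replacing $w_m$ with $a_{m+1}$ costs at most $2Mn^{-3}$. Both costs are $o(h)$. Hence, for $y$ in $\mathcal N$ and every $i$,

$$\sup_x|\langle(a_i-1)\varphi(y),\varphi(x)\rangle|\le3\lambda C_0\theta_0h.$$

Third, take $G_i=(a_i-1)\varphi(y)$. The last inequality permits the small value $\beta=3\lambda C_0\theta_0$, and gives

$$\Big|\Big\langle F-\sum_ie_i,\ \varphi(y)\Big\rangle\Big|\le3\lambda^2C_0\theta_0h.$$

Since $|F-\sum e_i|\le2nM$, passing to an arbitrary $y$ again costs $o(h)$. By Lemma 10,

$$\sum_i\langle e_i,\varphi(y)\rangle=g(y)-nPk(\cdot,y)=g(y)+o(h)$$

uniformly in $y$. A small enough $\theta_0$ now gives the second half of (15).

Fourth, take $G_i=ha_i$ and $\beta=1$. The hypothesis holds because $C_0Mh\to0$. The conclusion is that $\mu w_n\le1+\lambda\theta\le2$, which gives the first half of (15). □

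Products of this kind go back to Riesz. Halász (1981) used them to turn mean square bounds for discrepancy into stronger uniform bounds. In his argument the factors correspond to shapes of boxes; here they correspond to observations.

Call a sample *typical* if it satisfies (a), (b), (c) and (14). The value of $\tau$ will be fixed separately for each theorem.

### REWEIGHTING

Take a typical sample. Suppose that $Q$ is supported by it, with $|Q|\le B$ and $\|Q-P\|<cr_n$, where $c\le1$. Lemma 10 gives $Pg=o(h)$. By (14),

$$\tag{17}|Qg|/h\le C_\tau c+(B+1)\tau+o(1).$$

I shall show that $Qg/h$ is nevertheless close to the positive constant $P\kappa$.

Write $Q_S$ for the restriction of $Q$ to a cluster $S$. By Lemma 10, different clusters give orthogonal functions $Q_S\varphi$ up to negligible error, and $|P\varphi|_2^2=o(h/n)$. From (7),

$$\sum_S|Q_S\varphi|_2^2=|Q\varphi|_2^2+o(h/n)\le Ch\,n^{-1}\log n.$$

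Let $\sum'$ denote a sum over the clusters with at least two members. By (b) and the Cauchy-Schwarz inequality,

$${\sum}'|Q_S\varphi|_2\le\big(Ch\,n^{-\gamma/4}\log n\big)^{1/2}=o(h^{1/2}).$$

By Lemma 11, these clusters contribute $o(1)$ to $Q\kappa$. Up to negligible error, their contribution to $Qg$ is

$${\sum}'\Big\langle Q_S\varphi,\sum_{\xi_i\in S}\varphi(\xi_i)\Big\rangle,$$

which is $o(h)$ because each inner sum has $L^2(\mu)$ norm at most $J(C_0h)^{1/2}$. At the isolated observations, Lemmas 8(iii) and 10 give $g=h\kappa+o(h)$ uniformly. Altogether,

$$Qg/h=Q\kappa+o(1).$$

The functions $y\mapsto\int\kappa(x)h^{-1}K(h^{-1/d}(y-x))\,dx$ converge uniformly to $\kappa$. Therefore

$$|Q\kappa-P\kappa|\le\|Q-P\|\int\kappa+o(1)\le Cc+o(1).$$

Choose $\tau=P\kappa/4(B+1)$, and then choose $c$ so that $(C+C_\tau)c\le P\kappa/4$. For large $n$ the last two displays contradict (17). This proves Theorem 3.

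### COUNTING

The plan for Theorem 4 is to assign a short code to each approximating measure, and to show that two typical samples with the same code must nearly coincide. Put $R=1/nh^d$, so that $R\ge n^\gamma$.

Use the partition of Lemma 8(ii), with a fixed tolerance $\tau$. For a measure $Q$ as in part (i), round the mass of each cell towards zero to a multiple of $\tau/n$. Call the resulting array the *code* of $Q$. It has at most $(1-\eta)n$ non-zero entries. Their positions can be chosen in at most $C_\tau^nR^{(1-\eta)n}$ ways, their signs in at most $2^n$ ways, and their magnitudes in at most $2^{Bn/\tau}$ ways. After an increase in $C_\tau$, the number of codes is at most

$$\tag{18}C_\tau^nR^{(1-\eta)n}.$$

For a typical sample, at most $J$ observations lie within $\ell$ of any point. By Lemmas 8 and 10, $|g|\le Ch$, and $g$ oscillates by at most $C\tau h$ on each cell. Two measures $Q$ and $Q'$ with the same code therefore satisfy

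$$|Qg-Q'g|\le C\tau h.$$

Here $C$ does not depend on $\tau$.

Now take two typical samples, with empirical measures $P_n,P_n'$ and test functions $g,g'$. Suppose that $\|Q-P_n\|$ and $\|Q'-P_n'\|$ are both less than $cr_n$, and that $Q$ and $Q'$ have the same code. Decompose $\nu=P_n-P_n'$ as

$$(P_n-Q)+(Q-Q')+(Q'-P_n').$$

Apply (14) to the outer terms, for both $g$ and $g'$, and apply the preceding bound to the middle term. The result is

$$\tag{19}n|\nu\varphi|_2^2=\nu(g-g')\le(C\tau+4C_\tau c)h.$$

Let $I$ consist of those points of the second sample that lie in $D$, are isolated in that sample, and are farther than $\ell$ from every point of the first sample. For $y$ in $I$, Lemma 10 makes $\varphi(y)$ orthogonal, up to negligible error, to every other term in the sum $n\nu\varphi$. Thus

$$n^2|\nu\varphi|_2^2\ge\sum_{y\in I}k(y,y)-o(h)\ge\tfrac12|I|\,h\inf_D\kappa-o(h).$$

Choose first $\tau$ and then $c$ so small that (19) forces $|I|\le\eta n/8$. In view of (b) and (c), at least $(1-\eta/2)n$ points of the second sample then lie within $\ell$ of the first sample.

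For each code that arises from some typical sample and its approximating measure, fix one such sample. Its $\ell$-neighbourhood is a non-random set of $P$ measure at most $Cn\ell^d=Cn^{\delta d}/R$. The probability that $(1-\eta/2)n$ or more observations fall in this set is at most

$$2^n\big(Cn^{\delta d}/R\big)^{(1-\eta/2)n}.$$

Multiply by (18). The probability that the sample is typical and yet violates part (i) is at most

$$\big(CC_\tau n^{\delta d}R^{-\eta/2}\big)^n\le\big(CC_\tau n^{-\eta\gamma/4}\big)^n,$$

which is negligible.

For part (ii), use the members of the list as the codes. Two samples within $cr_n$ of the same $\Gamma$ have $\|\nu\|\le2cr_n$, so (19) follows directly from (14). The rest of the argument is unchanged. This proves Theorem 4.

Two questions are left open. Theorem 3 ties the atoms of $Q$ to the sample, while Theorem 4 frees the atoms but takes $P_n$ as the target. Can $n$ freely placed points approximate the uniform distribution itself to order $o(r_n)$ in the range (2)? When $nh$ is close to $\log n$, this is related to the problems of Danzer and Gowers studied by Solan, Solomon and Weiss (2017). Counting cannot settle it, because there is only one target.

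The second question concerns the boundary of the range. Theorems 3 and 4 and Example 5 locate it only to within an arbitrarily small power of $n$. Is the correct order near the boundary obtained by replacing $\log n$ with $\log(1/nh^d)$?
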